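\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\RR}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Consistency of RKHS-Based Semiparametric Dimension Reduction:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui and Cheng estimate a nonlinear sufficient dimension reduction by solving a
penalized estimating equation in a reproducing kernel Hilbert space (RKHS). Their
main theorem asserts that the solution is consistent in the RKHS norm. We show
that this statement is false as printed: under its conditions, all solutions can
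tend to zero. We then prove the same conclusion for a corrected statement, in which
the parameter is normalized and identified and the penalty vanishes slowly. The
proof rests on one $L^1$ inequality and on weak compactness. It needs no
Fr\'echet derivatives, $U$-statistics, higher-order kernels or density bounds.
Their other principal result, which describes the orthogonal complement of the
nuisance tangent space, is proved at full strength in a few lines.
\end{abstract}

\noindent\textit{Keywords:} nonlinear dimension reduction, reproducing kernel,
estimating equation, consistency, nuisance tangent space

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a covariate $X\in\RR^p$ by a few
features that retain all of its information about a response $Y$. With
$F(y|\cdot)$ denoting a conditional distribution function, the requirement is
\begin{equation}\label{model}
F(y|X)=F(y|U),\qquad y\in\RR ,
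\end{equation}
where $U=U(X)\in\RR^q$. Linear SDR takes $U=\beta^TX$. Kernel methods use a
feature map $\phi$ into a separable Hilbert space $\HH$ and take
\begin{equation}\label{index}
U=\beta^T\phi(X)=\big(\ip{\beta_1}{\phi(X)},\dots,\ip{\beta_q}{\phi(X)}\big)^T,
\qquad \beta\in\HH^q .
\end{equation}

For the linear problem, Li \cite{Li} introduced sliced inverse regression. Ma and
Zhu \cite{MZ12} derived estimating equations from the nuisance tangent space and
thereby dispensed with the linearity and constant variance conditions. In
\cite{MZ13} they used a parametrization that identifies the central subspace
uniquely. For the nonlinear problem, Lee, Li and Chiaromonte \cite{LLC} took the
$\sigma$-field of $U$ as the target. The convergence rate of their estimator is
studied by Choi, Tang and Li \cite{CTL}. Cui and Cheng \cite{CC} carried the
approach of \cite{MZ12} over to \eqref{index}. Their Theorem~2 gives the orthogonal
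complement of the nuisance tangent space. Their Theorem~4, which we regard as
the main theorem, asserts the consistency of a penalized estimating equation. The
argument for it combines a stochastic equicontinuity lemma, a $U$-statistic
projection, uniform rates for kernel regression and a Taylor expansion in $\HH^q$.
We know of no other proof.

Our aim is a simpler proof. For Theorem~4 of \cite{CC} as printed this aim cannot
be met, because the statement is false. We give a counterexample and then a short
proof of a corrected theorem, whose changes are listed in Section~\ref{sec:thm}.
The simplification comes from one observation. The estimating function is an
average over the sample, so the error of a kernel regression enters it multiplied
by the design density. This cancels the denominator of the regression, and $L^1$
convergence of kernel sums is then enough.

Several ideas are borrowed. The concentration of the $L^1$ error of a kernel
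estimate, whatever the bandwidth, is due to Devroye \cite{D83,D87}. Our covering
bound is an elementary weak form of Sudakov's minoration. The use of a vanishing
penalty to pass from weak to norm convergence is classical, both for Lavrentiev
regularization and its variational inequality form (see Plato and Hofmann
\cite{PH}) and for Tikhonov regularization \cite{EKN}; a statistical version of
the latter is in \cite{CP}. Bernard-Michel, Gardes and Girard \cite{BGG} found a
collapse to zero similar to ours for a ridge version of sliced inverse regression.

The paper is arranged as follows. Section~2 treats the tangent space, the
estimating equation and the consistency theorem. Section~3 gives an example in
which the original equation fails and the corrected one succeeds. Section~4
concludes. The regularity conditions and the proofs are in the Appendix.

\section{Semiparametric Estimation of a Nonlinear Sufficient Reduction}

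Under \eqref{model} an observation has likelihood $\eta_1(X)\eta_2(Y|U)$, with
$\eta_1$ and $\eta_2$ unrestricted. We write $P$ for its law and $\Pn$ for the
average over $n$ independent observations. The space $\HH^q$ has the inner product
$\ip bc=\sum_j\ip{b_j}{c_j}$.

\subsection{Orthogonal Complement of the Nuisance Tangent Space}

Let $\Lambda$ be the closed span of the scores of parametric submodels for
$(\eta_1,\eta_2)$. Let $\Lambda^\perp$ be its orthogonal complement among the
square integrable functions with mean zero. Vector-valued functions are treated
one coordinate at a time.

\begin{theorem}[Theorem 2 of \cite{CC}]\label{thm:tangent}
Under \eqref{model},
\[
\Lambda^\perp=\big\{f-E(f|Y,U):\ f\in L^2(P),\ E(f|X)=E(f|U)\big\}.
\]
\end{theorem}

The linear case is due to Ma and Zhu \cite{MZ12}. An equivalent projection formula
is well known for conditional independence models; see \cite{Ts} and
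\cite[Lemma~1]{PS}. The proof in Appendix~\ref{app:tangent} condenses these
arguments. It does not compute the two component tangent spaces, their complements
or their projections.

\subsection{The Penalized Estimating Equation}

Fix functions $g(y,z)\in\RR^q$ and $a(x)\in\HH$. For $b\in\HH^q$ put
\[
Z_b=b^T\phi(X),\qquad W_b=\big(g(Y,Z_b),a(X)\big),\qquad \mu_b(z)=E(W_b|Z_b=z).
\]
For $w=(w_1,w_2)\in\RR^q\oplus\HH$ let
$T(w)=w_1\otimes w_2=(w_{11}w_2,\dots,w_{1q}w_2)\in\HH^q$. If $Z_b$ has density
$f_b$, we set $\nu_b=f_b\mu_b$ and estimate $r_b=(f_b,\nu_b)$ by
\[
\hat r_b(z)=\big(\hat f_b(z),\hat\nu_b(z)\big)=\Pn\{(1,W_b)K_h(Z_b-z)\},
\qquad K_h=h^{-q}K(\cdot/h).
\]
With $\hat\mu_b=\hat\nu_b/\hat f_b$, the population and sample estimating
functions are
\[
\Psi(b)=P\,T\big(W_b-\mu_b(Z_b)\big),\qquad
\Psi_n(b)=\Pn T\big(W_b-\hat\mu_b(Z_b)\big).
\]
Conditional independence gives $\Psi(\beta)=0$. Theorem~4 of \cite{CC} asserts that
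the solution $\hat\beta$ of
\begin{equation}\label{original}
\Psi_n(b)+b\Gamma=0,\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_q),
\end{equation}
satisfies $\|\hat\beta-\beta\|\to0$ in probability, under the following conditions.
\begin{itemize}
\item[(C1)] $K$ is a Lipschitz product kernel of order $m$ with compact support.
\item[(C2)] $r_\beta$ has locally Lipschitz derivatives of order $m$.
\item[(C3)] The densities of $X$ and $Z_\beta$ are bounded above and below. The
conditional second moments of $g$ and $a$ given $Z_\beta$ are bounded and locally
Lipschitz.
\item[(C4)] $h$ is of order $n^{-k}$ with $1/(4m)<k<1/(2q)$, and
$\sqrt n\lambda_n\to\infty$.
\end{itemize}
We read (C2) and (C3) on the supports, as the lower bounds require. We take
$\lambda_n$, which does not occur in \eqref{original}, to be the size of the
penalty. Condition (C4) also restricts a radius that is used only within the proof.

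The obstacle to this assertion is that $c\beta$ satisfies \eqref{model} for every
$c\ne0$. No statistic can converge to both $\beta$ and $2\beta$. Moreover
$\Psi(c\beta)=0$, so for $\Gamma=\gamma I$ with $\gamma>0$ and for $0<c<1$,
\[
\ip{\Psi(c\beta)+\gamma c\beta}{c\beta-\beta}=-\gamma c(1-c)\|\beta\|^2<0 .
\]
The last step of the proof in \cite{CC} needs the sample version of this quantity
to be nonnegative on a small sphere about $\beta$. It reaches that sign after
discarding a term that contains $\beta\Gamma$. Section~\ref{sec:example} shows that
there need not be even one consistent sequence of solutions.

\subsection{Consistency Theorem}\label{sec:thm}

Following the idea of \cite{MZ13}, we normalize the parameter. Let $b_0+\VV$ be a
closed affine subspace of $\HH^q$, and let $\Pi$ be the orthogonal projection onto
$\VV$. Let $B\subset b_0+\VV$ be closed, bounded and convex, with $\beta$ in its
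interior relative to $b_0+\VV$. The set $B$ need not be compact. We keep only the
equations that belong to the free coordinates:
\begin{equation}\label{corrected}
\Pi\{\Psi_n(b)+b\Gamma\}=0,\qquad b\in B .
\end{equation}

For a signed kernel, $\hat f_b$ may vanish and leave $\Psi_n$ undefined. In
Theorem~\ref{thm:main} we therefore use
\begin{equation}\label{safe}
\hat\mu_b=\hat\nu_b/D_b,\qquad D_b=\max\{\hat f_b,\ \|\hat\nu_b\|/M,\ 1/n\},
\end{equation}
where $M$ is the constant in (D3) of Appendix~\ref{app:main}. This does not change
$\Psi_n$ when $K\ge0$, $h^q\le K(0)$ and $\|W_b\|\le M$. That case includes the
Epanechnikov kernel used in \cite{CC}, with bounded $g$ and $a$. Finally, define
\[
\omega(t)=\sup_{b\in B,\ |u|\le t}\int\|r_b(z+u)-r_b(z)\|\,dz,\qquad
\kappa=\min\Big\{k,\frac{1-2qk}{7}\Big\},\qquad
\delta_n^2=\omega(h)+n^{-\kappa}.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{model}, \eqref{index} and conditions (D1)--(D3) of
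Appendix~\ref{app:main}, so that $\delta_n\to0$.
\begin{itemize}
\item[(a)] Suppose that $\ip{\Psi(b)}{b-\beta}>0$ on $B\setminus\{\beta\}$. Let the
diagonal entries of $\Gamma$ lie in $[\lambda_n,C_0\lambda_n]$ for a fixed
$C_0\ge1$, where $\lambda_n\to0$ and $\delta_n/\lambda_n\to0$. Then
\eqref{corrected} has a solution with probability tending to one, and
\[
\|\hat\beta-\beta\|\stackrel{Pr}{\longrightarrow}0
\]
uniformly over its solutions $\hat\beta$.
\item[(b)] Suppose only that $\Psi\ne0$ on $B\setminus\{\beta\}$. Let
$0<\lambda_n\to0$ and $\delta_n^2/\lambda_n\to0$. Then
$Q_n(b)=\|\Psi_n(b)\|^2+\lambda_n\|b\|^2$ attains its minimum on $B$, and the same
convergence holds for its minimizers.
\end{itemize}
\end{theorem}

Part (a) is the corrected form of Theorem~4 of \cite{CC}. Part (b) is included
because the algorithm of \cite{CC} also minimizes a penalized squared residual,
although with different norms.

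Compared with the printed statement, Theorem~\ref{thm:main} adds the following.
\begin{itemize}
\item[(1)] The parameter is normalized, confined to a bounded set, and identified
by $\Psi$. Part (a) uses a sign condition for this purpose.
\item[(2)] The penalty tends to zero at a restricted speed. Not every sequence
with $\sqrt n\lambda_n\to\infty$ is covered.
\item[(3)] The regularity conditions hold uniformly on $B$, and second moments are
bounded in norm rather than entrywise. Also $\phi$ is bounded and $g$ is Lipschitz
in $z$.
\item[(4)] The denominator is protected as in \eqref{safe}.
\end{itemize}
In the other direction, we drop the moment conditions on $K$, the restriction
$k>1/(4m)$ and all density bounds. The $m$ derivatives in (C2) are replaced by
equicontinuity in $L^1$.

\section{An Example}\label{sec:example}

Let $X$ be uniform on $[0,1]^2$, and take
\[
q=1,\qquad \HH=\RR\oplus L^2[0,1],\qquad \phi(x)=(x_1,1_{[0,x_2]}).
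\]
The reproducing kernel is $x_1x_1'+\min(x_2,x_2')$. For $b=(c,v)$ we have
$Z_b=cX_1+u_v(X_2)$, where $u_v(x)=\int_0^xv$. Let $\beta=(1,v_0)$ and
$Y=Z_\beta+e$, where $e$ is uniform on $[-1,1]$ and independent of $X$. Choose
$g(y,z)=-y$, $a=\phi$, $K(z)=\frac34(1-z^2)_+$, $h=n^{-1/4}$ and
$\Gamma=\lambda_n=n^{-1/30}$.

\begin{proposition}\label{prop:example}
In this model the following hold.
\begin{itemize}
\item[(i)] For $v_0=0$, conditions (C1)--(C4) are satisfied. For every sample,
\eqref{original} has a solution, and every solution satisfies
$\|\hat\beta\|^2\le3h/\lambda_n\to0$.
\item[(ii)] For $v_0=0$ and $a(x)=(0,1_{[0,x_2]})$, conditions (C1)--(C3) still
hold. For every positive penalty, \eqref{original} has a solution, and every
solution has first coordinate zero.
\item[(iii)] For any $v_0$ and any $\rho>\|v_0\|$, Theorem~\ref{thm:main}(a)
applies with $\VV=\{0\}\oplus L^2[0,1]$ and $B=\{(1,v):\|v\|\le\rho\}$.
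\end{itemize}
\end{proposition}

Every parameter that satisfies \eqref{model} here has a nonzero first coordinate.
Hence in (i) no sequence of solutions converges to any true value, and (ii) shows
that no other choice of a positive penalty rescues the printed statement. By (iii),
the hypotheses of Theorem~\ref{thm:main} can hold on infinite-dimensional balls of
arbitrarily large radius. With the same data and tuning as in (i), fixing one
coordinate and deleting its equation restores consistency.

\section{Conclusion}

The tangent space theorem of \cite{CC} follows from one identity for conditional
expectations. The consistency theorem needs a correction, after which it follows
from an $L^1$ bound and weak compactness. Identification remains an assumption. In
a rich RKHS it requires more than fixing the scale, since every one-to-one function
of $U$ is again sufficient. We have not tried to optimize $\delta_n$, and we make
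no claim about the limit distribution discussed in \cite{CC}.

\appendix
\section{Appendix}

\subsection{Standard Tools}

We use the following textbook facts. Probabilities of suprema are understood as
outer probabilities where necessary.

\begin{itemize}
\item[(T1)] \emph{Symmetrization} \cite[Lemma 2.3.1]{VW}. Let the $\chi_b$ be
integrable functions of one observation with values in a separable Banach space,
and let $\sigma_1,\dots,\sigma_n$ be independent random signs, independent of the
sample. Then
$E\sup_b\|(\Pn-P)\chi_b\|\le2E\sup_b\|n^{-1}\sum_i\sigma_i\chi_b(X_i,Y_i)\|$.
\item[(T2)] \emph{Bounded differences} \cite[Sections 2.5 and 6.1]{BLM}. Let
$S_1,\dots,S_N$ be functions of the same independent variables, each changing by
at most $c_i$ when the $i$th variable is changed. Then
$E\max_jS_j\le\max_jES_j+(\frac12\sum_ic_i^2\log N)^{1/2}$.
\item[(T3)] \emph{Compactness} \cite{De}. A closed bounded convex subset of a
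Hilbert space is weakly compact. A continuous map of a nonempty closed convex
subset of a Hilbert space into a norm-compact subset of itself has a fixed point
(Schauder).
\end{itemize}

\subsection{Proof of Theorem \ref{thm:tangent}}\label{app:tangent}

Every nuisance score has the form $s_1(X)+s_2(Y,U)$ with square integrable terms.
Conversely, let $\alpha(X)$ and $\tau(Y,U)$ be bounded. Multiplying $\eta_1$ by
$1+t(\alpha-E\alpha)$ and $\eta_2$ by $1+t\{\tau-E(\tau|U)\}$ gives a submodel with
score $\alpha-E\alpha+\tau-E(\tau|U)$. The choices $\tau=0$ and $\alpha=E(\tau|U)$
show that $\alpha-E\alpha$ and $\tau-E\tau$ are scores. Therefore
\[
\Lambda^\perp=\{f\in L^2(P):\ E(f|X)=0,\ E(f|Y,U)=0\}.
\]
For $f\in L^2(P)$ put $f^*=f-E(f|Y,U)$. Then $E(f^*|Y,U)=0$, and \eqref{model}
gives
\[
E(f^*|X)=E(f|X)-E(f|U).
\]
So $f^*\in\Lambda^\perp$ exactly when $E(f|X)=E(f|U)$. Every element of
$\Lambda^\perp$ arises in this way, because it satisfies $f=f^*$. \qed

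\subsection{Consistency of the Estimator}\label{app:main}

\noindent\textbf{Conditions.}
\begin{itemize}
\item[(D1)] $K:\RR^q\to\RR$ is Lipschitz with compact support and $\int K=1$. The
bandwidth satisfies $h\asymp n^{-k}$ with $0<k<1/(2q)$.
\item[(D2)] $Z_b$ has a density for every $b\in B$, and $\omega(t)\to0$ as $t\to0$.
\item[(D3)] For some $M\ge1$, we have $\|\phi\|\le M$, each $g(y,\cdot)$ is
$M$-Lipschitz, and $E(\|W_b\|^2\,|\,Z_b)\le M^2$ for every $b\in B$.
\end{itemize}

Constants $C$ below do not depend on $n$, on $b$, on the bandwidths or on the
sample. We write $\|\cdot\|_1$ for the $L^1(dz)$ norm. All $Z_b$ with $b\in B$ lie
in one fixed ball. We take versions with $f_b=0$ outside this ball and
$\|\mu_b\|\le M$ everywhere. Put $\xi_b=(1,W_b,T(W_b))$ and
$G=C(1+|g(Y,Z_\beta)|)(1+\|a(X)\|)$. For a suitable $C$, (D3) gives
\begin{equation}\label{envelope}
1\le\|\xi_b\|\le G,\qquad \|\xi_b-\xi_c\|\le G\,|Z_b-Z_c|\qquad(b,c\in B).
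\end{equation}
The two factors of $G$ are independent given $Z_\beta$, so $PG^2<\infty$ by (D3).
Hence $G_n=(\Pn G^2)^{1/2}$ has bounded expectation.

\begin{lemma}\label{lem:L1}
Assume (D3). Let $J$ be Lipschitz with compact support, let $n\ge2$, and let
$n^{-1/2}\le s\le1$. Then, with $J_s=s^{-q}J(\cdot/s)$,
\[
E\sup_{b\in B}\big\|(\Pn-P)\{\xi_bJ_s(Z_b-\cdot)\}\big\|_1
\le C\big\{(ns^q)^{-1/2}+(ns^2)^{-1/4}\sqrt{\log n}\big\}.
\]
\end{lemma}

\begin{proof}
By (T1) it suffices to bound $E\sup_bS(b)$, where
$S(b)=\|n^{-1}\sum_i\sigma_i\xi_{bi}J_s(Z_{bi}-\cdot)\|_1$. Condition on the
sample. The function inside the norm vanishes outside a fixed ball. The
Cauchy--Schwarz inequality and the orthogonality of the signs therefore give
\begin{equation}\label{mean}
E_\sigma S(b)\le C\Big(n^{-2}\sum_i\|\xi_{bi}\|^2\int J_s^2\Big)^{1/2}
\le CG_n(ns^q)^{-1/2}.
\end{equation}
Changing $\sigma_i$ changes $S(b)$ by at most $c_i=2\|J\|_1G(X_i,Y_i)/n$, and
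$\sum_ic_i^2\le CG_n^2/n$. Since $\|J_s(\cdot+u)-J_s\|_1\le C|u|/s$,
\eqref{envelope} also gives
\begin{equation}\label{lip}
|S(b)-S(c)|\le Cs^{-1}G_n\big(\Pn|Z_b-Z_c|^2\big)^{1/2}.
\end{equation}

The positive operator $v\mapsto\Pn\{\ip{v}{\phi}\phi\}$ on $\HH$ has trace at most
$M^2$, so its eigenvalues after the $d$th are at most $M^2/d$. Let $\pi_d$ project
each of the $q$ components onto the span of the first $d$ eigenvectors (onto $\HH$
if $\dim\HH<d$). Then
\[
\Pn|Z_b-Z_c|^2\le M^2\big\{\|\pi_d(b-c)\|^2+\|b-c\|^2/d\big\}.
\]
The set $\pi_dB$ lies in a ball of fixed radius and of dimension at most $qd$. By
comparison of volumes, there are $N\le(C\sqrt d)^{qd}$ points of $B$ whose
projections form a $d^{-1/2}$-net of $\pi_dB$. Every $b\in B$ thus satisfies
$\Pn|Z_b-Z_c|^2\le C/d$ for one of these points $c$. Applying (T2) to them and
using \eqref{mean} and \eqref{lip}, we get
\[
E_\sigma\sup_bS(b)\le CG_n\Big\{(ns^q)^{-1/2}
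+\sqrt{\frac{d\log(2d)}n}+\frac1{s\sqrt d}\Big\}.
\]
Take $d=\lceil\sqrt n/s\rceil\le n$ and average over the sample.
\end{proof}

\begin{lemma}\label{lem:uniform}
Under (D1)--(D3), $\sup_{b\in B}\|\Psi_n(b)-\Psi(b)\|=O_p(\delta_n)$. Both $\Psi_n$
and $\Psi$ are continuous from the weak topology of $B$ to the norm topology.
\end{lemma}

\begin{proof}
To turn sample averages into integrals, we spread each sample point over a ball
much smaller than the bandwidth. Let $J$ be a Lipschitz probability density
supported in the unit ball, let $\varepsilon=hn^{-\kappa}$, and put
$\tilde r_b=(\tilde f_b,\tilde\nu_b)=\Pn\{(1,W_b)J_\varepsilon(Z_b-\cdot)\}$.

For $s\in\{h,\varepsilon\}$ we have $ns^q\gtrsim n^{7\kappa}$ and
$ns^2\gtrsim n^{5\kappa}$, so the bound in Lemma~\ref{lem:L1} is $O(n^{-\kappa})$.
Also $E\hat r_b(z)=\int r_b(z+hu)K(u)\,du$, and similarly for $\tilde r_b$. As
$\omega$ is nondecreasing and subadditive, both biases are at most $C\omega(h)$ in
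$L^1$. Consequently
\begin{equation}\label{en}
e_n:=\sup_{b\in B}\big\{\|\hat r_b-r_b\|_1+\|\tilde r_b-r_b\|_1
+\|(\Pn-P)T(W_b)\|\big\}=O_p(\delta_n^2),
\end{equation}
where the third term is handled by integrating the last component in
Lemma~\ref{lem:L1} over $z$. We now fix $b$ and omit it from the notation. All
bounds are uniform in $b$.

Compare \eqref{safe} with the identity $f=\max\{f,\|\nu\|/M,0\}$. For all $x$ and
$z$ this gives $|D(x)-f(z)|\le\|\hat r(x)-r(z)\|+1/n$. Since $\|\hat\mu\|\le M$,
\begin{align*}
f(z)\|\hat\mu(x)-\mu(z)\|
&=\big\|\{f(z)-D(x)\}\hat\mu(x)+\hat\nu(x)-\nu(z)\big\|\\
&\le2M\big\{\|\hat r(x)-r(z)\|+1/n\big\}.
\end{align*}
Put $\Delta(z)=\sup_{|x-z|\le\varepsilon}\|\hat\mu(x)-\mu(z)\|\le2M$. By (D1),
$\int\sup_{|u|\le\varepsilon}|K_h(z+u)-K_h(z)|\,dz\le C\varepsilon/h$, and hence
$\int\sup_{|x-z|\le\varepsilon}\|\hat r(x)-\hat r(z)\|\,dz\le CG_n\varepsilon/h$.
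Integrating the last display over the ball that carries $f$, we obtain
\begin{equation}\label{Delta}
\int\tilde f\Delta^2\le4M^2e_n+2M\int f\Delta
\le C(e_n+G_n\varepsilon/h+1/n)=O_p(\delta_n^2).
\end{equation}

Define $\tilde\Psi=\int\Pn\{T(W-\mu(z))J_\varepsilon(Z-z)\}\,dz$. Replacing
$\mu(z)$ by $\hat\mu(Z)$ in this expression yields $\Psi_n$. Since
$\|T(w)-T(w')\|\le(\|w\|+\|w'\|)\|w-w'\|$, the Cauchy--Schwarz inequality and
\eqref{Delta} give
\[
\|\Psi_n-\tilde\Psi\|\le C\int\Pn\{G\,\Delta(z)J_\varepsilon(Z-z)\}\,dz
\le CG_n\Big(\int\tilde f\Delta^2\Big)^{1/2}=O_p(\delta_n).
\]
Next, $T(W-\mu(z))=T(W)+L_z(1,W)$, where the linear map
\[
L_z(t,w)=t\,T(\mu(z))-\mu_1(z)\otimes w_2-w_1\otimes\mu_2(z)
\]
has norm at most $C$; here $\mu_1$ and $\mu_2$ are the two components of $\mu$.
Therefore
\[
\|\tilde\Psi-\Psi\|
=\Big\|(\Pn-P)T(W)+\int L_z\{\tilde r(z)-r(z)\}\,dz\Big\|\le Ce_n .
\]
This proves the first assertion.

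For each sample, $\Psi_n(b)$ is a continuous function of the finitely many vectors
$b^T\phi(X_i)$, so it is weak-to-norm continuous. By the first assertion, $\Psi$ is
a uniform limit on $B$ of such maps, and so it has the same property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t>0$ so small that $B$ contains the ball of radius $t$ about $\beta$ in
$b_0+\VV$. With $C_0=1$ in part (b), let
\[
A=\Big\{b\in B:\ \sum_j|\ip{\beta_j}{b_j-\beta_j}|\ge t^2/(4C_0)\Big\}.
\]
This set is weakly compact and does not contain $\beta$.

(a) By Lemma~\ref{lem:uniform}, $\ip{\Psi(b)}{b-\beta}$ is weakly continuous on
$B$. It is therefore bounded below on $A$ by a positive constant, whereas
$\ip{b\Gamma}{b-\beta}=O(\lambda_n)$ uniformly on $B$. If $b\in B\setminus A$ and
$\|b-\beta\|\ge t$, then $\ip{\Psi(b)}{b-\beta}\ge0$ and
\[
\ip{b\Gamma}{b-\beta}
=\sum_j\gamma_j\big\{\|b_j-\beta_j\|^2+\ip{\beta_j}{b_j-\beta_j}\big\}
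\ge\lambda_nt^2/2 .
\]
In both cases $\ip{\Psi(b)+b\Gamma}{b-\beta}\ge\lambda_nt^2/2$ for large $n$. Since
$\delta_n=o(\lambda_n)$, Lemma~\ref{lem:uniform} shows that, with probability
tending to one,
\begin{equation}\label{sign}
\ip{\Psi_n(b)+b\Gamma}{b-\beta}>0
\qquad\text{for all }b\in B\text{ with }\|b-\beta\|\ge t .
\end{equation}
As $b-\beta\in\VV$, every solution of \eqref{corrected} then lies within $t$ of
$\beta$.

For existence, send $b\in B$ to the point of $B$ nearest to
$-\Psi_n(b)\Gamma^{-1}$ in the inner product $(b,c)\mapsto\ip{b\Gamma}{c}$. This
map is weak-to-norm continuous, so its range is compact, and by (T3) it has a fixed
point $b$. The nearest point property says that
$\ip{\Psi_n(b)+b\Gamma}{c-b}\ge0$ for all $c\in B$. On the event \eqref{sign}, the
choice $c=\beta$ forces $\|b-\beta\|<t$. Hence $c-b$ can be any sufficiently small
vector of $\VV$, and \eqref{corrected} follows.

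(b) The function $Q_n$ is weakly lower semicontinuous, so it attains its minimum on
$B$. Since $\Psi(\beta)=0$, we have $Q_n(\beta)=\lambda_n\|\beta\|^2+o_p(\lambda_n)$.
On $A$, $\|\Psi\|$ is bounded below by a positive constant, and so is $Q_n$ with
probability tending to one. If $b\in B\setminus A$ and $\|b-\beta\|\ge t$, then
$Q_n(b)\ge\lambda_n\|b\|^2\ge\lambda_n(\|\beta\|^2+t^2/2)$. Thus, with probability
tending to one, no $b$ with $\|b-\beta\|\ge t$ is a minimizer.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

(i) The densities of $X$ and of $Z_\beta=X_1$ equal one on their supports. The
first and second conditional moments of $g$ and $a$ given $X_1=z$ are polynomials
in $z$. The kernel has order $m=2$, we have $1/8<k=1/4<1/2$, and
$\sqrt n\lambda_n\to\infty$. So (C1)--(C4) hold.

At the sample points $\hat f_b\ge K(0)/(nh)$. Hence $b\mapsto-\Psi_n(b)/\lambda_n$
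is continuous, and it maps $\HH$ into a bounded subset of the span of
$a(X_1),\dots,a(X_n)$. By (T3) it has a fixed point, which solves \eqref{original}.
Now let $b$ be any solution. Taking the inner product of \eqref{original} with $b$
gives
\[
\lambda_n\|b\|^2=\frac1n\sum_i(Y_i-\hat Y_i)(Z_{bi}-\hat Z_{bi}),
\]
where $\hat Y_i$ and $\hat Z_{bi}$ are the kernel averages of the $Y_j$ and the
$Z_{bj}$ at $Z_{bi}$. These are convex combinations over indices $j$ with
$|Z_{bj}-Z_{bi}|\le h$. Thus $|Z_{bi}-\hat Z_{bi}|\le h$ and $|Y_i-\hat Y_i|\le3$,
which gives the bound.

(ii) The conditions and the existence of a solution are checked as in (i). The
first coordinate of $\Psi_n$ now vanishes, so for $b=(c,v)$ the first coordinate of
\eqref{original} reads $\Gamma c=0$.

(iii) Conditions (D1) and (D3) are immediate, since $\phi$ and $W_b$ are bounded.
Conditioning on $X_2$ shows that $r_b$ is an average of translates of the functions
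\[
x_1\mapsto\big(1,\,-x_1-u_{v_0}(x_2),\,\phi(x_1,x_2)\big)1_{[0,1]}(x_1).
\]
These are bounded and Lipschitz on $[0,1]$, uniformly in $x_2$. Hence
$\omega(t)=O(t)$, $\kappa=1/14$ and $\delta_n\asymp n^{-1/28}=o(\lambda_n)$. For
$b=(1,v)$,
\[
\ip{\Psi(b)}{b-\beta}=E\operatorname{Cov}(-Y,\,Z_b-Z_\beta\,|\,Z_b)
=E\operatorname{Var}(Z_\beta|Z_b)\ge0 .
\]
If this is zero, then $u_{v-v_0}(X_2)=Z_b-Z_\beta=\psi(Z_b)$ almost surely for some
measurable $\psi$. By Fubini's theorem, for almost every $x$ we have
$\psi=u_{v-v_0}(x)$ almost everywhere on $[u_v(x),u_v(x)+1]$. Nearby values of $x$
give overlapping intervals, so the continuous function $u_{v-v_0}$ is locally
constant on $[0,1]$. Therefore $v=v_0$, and the sign condition of
Theorem~\ref{thm:main}(a) holds. \qed

\end{document}
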